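\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\WC}{\overrightarrow{\mathcal{W}}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Sharp bounds for Wasserstein correlations close to one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Wasserstein correlation of a pair $(X,Y)$ equals one exactly if $Y$ is a function of $X$. We study how far this statement can be made quantitative. If $Y$ is an integrable, non-constant vector in Euclidean $\R^d$ and the coefficient is at least $1-\epsilon$, then there are $K$ functions of $X$, the closest of which approximates $Y$ with mean truncated relative error at most $C\min\{1,\epsilon d/\log(K+1)\}^{1/3}$. For $d\ge3$ and $K<2^{d-2}$ this is optimal up to the universal constant $C$. For $Y$ in the unit ball we find the optimal bound in terms of the unnormalised deficit, up to universal constants, for all $d$ and $K$. For a single function and $Y$ in the unit ball of $\ell_q^d$, the deficit controls the $s$-th power of the error if and only if $s\ge\max\{2,\min\{q,d\}\}$. On a bounded complete separable metric space, a uniform estimate exists if and only if the space is compact.
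\end{abstract}

\maketitle

\section{Introduction}

Let $(X,Y)$ be a pair of random variables. Much recent work concerns coefficients which vanish exactly under independence and equal one exactly if $Y$ is a measurable function of $X$, see e.g.\ \cite{trutschnig,dette,chatterjee,dgs}. Wiesel \cite{wiesel} showed that optimal transport provides such a coefficient on every Polish space. His \emph{Wasserstein correlation} is the normalised mean Wasserstein distance between the conditional law of $Y$ given $X$ and the law of $Y$. Values met in applications are rarely equal to one, so the interpretation of the upper end of this scale depends on the following questions:

\begin{quote}
Suppose that the Wasserstein correlation equals $1-\epsilon$.
\begin{enumerate}[(i)]
\item How well can $Y$ be predicted from $X$?
\item If $Y$ cannot be predicted, how much information is missing?
\item How do the answers depend on the dimension and on the metric?
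\end{enumerate}
\end{quote}

The case $\epsilon=0$ is settled in \cite[Theorem 2.2]{wiesel}, and for other cost functions in \cite{nies,bfps}. We refer to \cite{catalano} for a survey, which traces the real-valued case back to Gini. The continuity results of \cite{wiesel,ansariwiesel} show that laws close to functional dependence, in an adapted sense, have a coefficient close to one. Our questions concern the opposite implication. For the Wasserstein distance between the joint law and the product of its marginals, maximisers have recently been identified in \cite{ansari,schrott}; this is a different functional with different extremal laws. We are not aware of an earlier quantitative answer to (i)--(iii).

In this article we prove lower bounds for the gap between the Wasserstein correlation and one, and construct examples which show that they are sharp. For an integrable response in Euclidean $\R^d$, a coefficient of $1-\epsilon$ guarantees that $Y$ is determined, to any fixed accuracy in truncated relative error, by $X$ and $O(\epsilon d)$ further bits. In general it guarantees no more. In particular the coefficient certifies approximate functional dependence, without knowledge of the law of $Y$, only if $\epsilon$ is small compared to $1/d$. Other norms lead to other exponents, and on bounded non-compact spaces there is no uniform guarantee at all.

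\section{Notation and main results}\label{sec:main}

Let $\mathcal X$ be a Polish space and let $(\Y,\rho)$ be a complete separable metric space. We write $\pi$ for the law of a pair $(X,Y)$ in $\mathcal X\times\Y$, $\mu$ and $\nu$ for its marginals and $\pi_x$ for the law of $Y$ given $X=x$. The space $\mathcal X$ is arbitrary, and all our examples can be realised with $\mathcal X=[0,1]$. We denote the $1$-Wasserstein distance by $\W$ and assume throughout that
\[
f(\nu):=\iint\rho(y,z)\,\nu(dy)\,\nu(dz)\in(0,\infty).
\]
The Wasserstein correlation and its \emph{deficit} are
\[
\WC(\pi):=\frac{\int\W(\pi_x,\nu)\,\mu(dx)}{f(\nu)},\qquad
\Delta(\pi):=f(\nu)\big(1-\WC(\pi)\big).
\]
Thus $\Delta(\pi)=\int\Gamma(\pi_x,\nu)\,\mu(dx)$, where
\[
\Gamma(\alpha,\nu):=\iint\rho(y,z)\,\alpha(dy)\,\nu(dz)-\W(\alpha,\nu)
\]
is the amount saved by an optimal coupling over the independent one. By \cite[Theorem 4.8]{villani}, $\Gamma(\cdot,\nu)$ is concave, also with respect to continuous mixtures. If $\nu$ has a finite second moment, we define $f_2$ and $\Delta_2$ by replacing $\rho$ with $\rho^2$ and $\W$ with $\W_2^2$. Then $\Delta_2(\pi)=f_2(\nu)(1-\WC_2(\pi)^2)$ for the $2$-Wasserstein correlation $\WC_2$ of \cite{wiesel}.

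\begin{definition}
For an integer $K\ge1$, the \emph{list error} and the \emph{truncated relative list error} of $\pi$ are
\[
e_K(\pi):=\inf\E\Big[\min_{k\le K}\rho(Y,g_k(X))\Big],\qquad
\bar e_K(\pi):=\inf\E\Big[1\wedge\min_{k\le K}\frac{\rho(Y,g_k(X))}{f(\nu)}\Big],
\]
where the infima run over all measurable $g_1,\dots,g_K:\mathcal X\to\Y$.
\end{definition}

So $e_1$ is the error of the best predictor, and $e_K$ is the error which remains if $\log_2K$ bits about $Y$ may be added to $X$. Such infima can be computed separately for each $x$, as the values $g_k(x)$ may be restricted to a countable dense set. In particular $e_K(\pi)=\int Q_K(\pi_x)\,\mu(dx)$ for the quantisation error
\[
Q_K(\alpha):=\inf_{y_1,\dots,y_K}\int\min_{k\le K}\rho(y,y_k)\,\alpha(dy).
\]
We write $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $c,C>0$ are universal constants which may change from line to line. Lastly we set
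\[
\Lambda(K,d):=(K+1)^{2/d}-1\ \ge\ \frac{2\log(K+1)}{d},
\]
and note that the two sides are comparable for $K\le2^d$. Our main result is the following:

\begin{theorem}\label{thm:main}
Let $d,K\ge1$ and $\Y=(\R^d,|\cdot|)$.
\begin{enumerate}[(i)]
\item For every $\pi$ we have $1-\WC(\pi)\ge c\,\Lambda(K,d)\,\bar e_K(\pi)^3$.
\item If $\nu$ is supported in a ball of radius $R$, then $\Delta(\pi)\ge c\,\Lambda(K,d)\,e_K(\pi)^2/R$.
\item If $\nu$ has a finite second moment, then $\Delta_2(\pi)\ge c\,\Lambda(K,d)\,e_K(\pi)^2$.
\end{enumerate}
\end{theorem}

The next result gives matching examples, simultaneously in the error, the dimension and the length of the list.

\begin{theorem}\label{thm:sharp}
Let $d,K\ge1$ and $\Y=(\R^d,|\cdot|)$.
\begin{enumerate}[(i)]
\item If $d\ge3$, $K<2^{d-2}$ and $0<s\le1/384$, then there is $\pi$ with $\bar e_K(\pi)\ge s$ and $1-\WC(\pi)\le C\Lambda(K,d)s^3$.
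\item If $0<s\le K^{-1/d}/64$, then there is $\pi$ with $\nu$ supported in the unit ball, $e_K(\pi)=s$ and $\Delta(\pi)+\Delta_2(\pi)\le C\Lambda(K,d)s^2$.
\end{enumerate}
\end{theorem}

We always have $\bar e_K\le1$, and covering the unit ball shows that $e_K\le3K^{-1/d}$ there. Both ranges of $s$ are thus complete up to a constant factor. For product marginals in high dimensions Theorem \ref{thm:main} has a converse, which identifies what a coefficient close to one measures:

\begin{corollary}\label{cor:high}
For each $d$ let $\pi^d$ be a law whose second marginal $\nu^d$ is a product measure on $[0,1]^d\subseteq(\R^d,|\cdot|)$, and assume that $\inf_df(\nu^d)/\sqrt d>0$. Then $\WC(\pi^d)\to1$ if and only if there are integers $K_d$ such that
\[
\log K_d=o(d)\qquad\text{and}\qquad e_{K_d}(\pi^d)=o(\sqrt d).
\]
\end{corollary}

Next we vary the metric. Although all norms on $\R^d$ are equivalent, the exponent $2$ in Theorem \ref{thm:main}.(ii) is not shared by all of them. Given a norm, we call $s>0$ \emph{admissible} if there is a constant $c>0$, which may depend on $s$ and the norm, such that $\Delta(\pi)\ge c\,e_1(\pi)^s$ whenever $\nu$ is supported in the unit ball.

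\begin{theorem}\label{thm:norms}
Let $d\ge1$ and $1\le q\le\infty$. Then $s$ is admissible for $(\R^d,\|\cdot\|_q)$ if and only if
\[
s\ge\max\{2,\min\{q,d\}\}.
\]
Furthermore $\max\{2,d\}$ is admissible for every norm on $\R^d$.
\end{theorem}

\begin{theorem}\label{thm:polish}
Let $(\Y,\rho)$ be bounded. If $\Y$ is compact, then $\WC(\pi^n)\to1$ implies $e_1(\pi^n)\to0$. If $\Y$ is not compact, then there are laws $\pi^n$ with $\WC(\pi^n)\to1$ and $\inf_ne_n(\pi^n)>0$.
\end{theorem}

Section \ref{sec:disc} contains a first example and a comparison with the coefficient of \cite{dgs}, which is the starting point of our argument. We prove Theorem \ref{thm:main} and Corollary \ref{cor:high} in Section \ref{sec:euclid}, and Theorem \ref{thm:sharp} in Section \ref{sec:examples}. Section \ref{sec:general} treats general metrics and Section \ref{sec:outlook} lists open questions. The longer proofs are collected in the appendix.

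\section{Discussion and literature review}\label{sec:disc}

The loss in high dimensions already occurs for uniform marginals.

\begin{example}
Let $Y$ be uniform on $[0,1]^d$, put $\mathbf 1=(1,\dots,1)$, and let $X$ be the one of $Y$ and $\mathbf 1-Y$ which has the smaller first coordinate. By the triangle inequality no function of $X$ has a smaller mean error than the constant $\mathbf 1/2$. However $e_2(\pi)=0$ and $f(\nu)\ge\sqrt d/6$, so \eqref{eq:converse} below gives $\WC(\pi)\ge1-C/\sqrt d$.
\end{example}

For a random element $Z$ of a Polish space, defined jointly with $(X,Y)$, let $\nu_Z$ be the conditional law of $Y$ given $Z$ and set
\[
T(Z,Y):=1-\frac{\E f(\nu_Z)}{f(\nu)}.
\]
In the Euclidean case this is a coefficient of Deb, Ghosal and Sen \cite{dgs}. It is shown in \cite[Lemma 3.4, Corollary 3.5]{wiesel} that $T(X,Y)\le2\WC(\pi)$ on normed spaces. The factor $2$ can be removed, and there is a complementary upper bound:

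\begin{lemma}\label{lem:compl}
If $Z$ is independent of $X$, then
\[
T(X,Y)\le\WC(\pi)\le1-T(Z,Y).
\]
\end{lemma}

\begin{proof}
The function $z\mapsto\int\rho(y,z)\,\pi_x(dy)$ is $1$-Lipschitz. Integrating it against $\nu-\pi_x$ gives $\W(\pi_x,\nu)\ge\iint\rho\,d\pi_x\,d\nu-f(\pi_x)$, and the first inequality follows by integration in $x$.

For the second one, draw $Y'$ from $\nu_Z$, conditionally independently of $(X,Y)$ given $Z$. Then $Y'$ has law $\nu$ and is independent of $X$. Given $X=x$, the pair $(Y,Y')$ is therefore a coupling of $\pi_x$ and $\nu$, so that
$\int\W(\pi_x,\nu)\,\mu(dx)\le\E\rho(Y,Y')=\E f(\nu_Z)$.
\end{proof}

The use of a copy of $Y$ which is independent of $X$ is familiar from the $\tau$-coefficient of \cite{dp}, which is the numerator of $\WC$. As $e_1(\pi)\le f(\nu)(1-T(X,Y))\le2e_1(\pi)$, our results for $K=1$ can also be read as converses to the first inequality of Lemma \ref{lem:compl}. For instance, on a Euclidean ball of radius $R$ we obtain
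\[
\big(1-T(X,Y)\big)^2\le C\,\frac{dR}{f(\nu)}\,\big(1-\WC(\pi)\big).
\]

Our second tool is the maximal covariance. For laws $\alpha,\zeta$ on $\R^d$ with finite second moments, $\zeta$ being centred, it is given by
\[
M(\alpha,\zeta):=\sup\{\E\langle V,Z\rangle:\ V\sim\alpha,\ Z\sim\zeta\}.
\]
It is non-negative and, like $\Gamma$, concave in $\alpha$. For the standard Gaussian law $\gamma$, the functional $M(\cdot,\gamma)$ goes back to Fernique \cite{fernique}, and Liu \cite{liu} has characterised it up to constants by a rate-distortion integral. If $\nu=\gamma$, then $\Delta_2(\pi)=2\int M(\pi_x,\gamma)\,\mu(dx)$, so that Liu's theorem describes the quadratic deficit for this particular marginal. This is the closest earlier result known to us. In Theorem \ref{thm:main} the marginal is arbitrary, and no lower bound for a single term $\Gamma(\pi_x,\nu)$ in terms of $\pi_x$ alone is available. Lemma \ref{lem:compl} allows us to bound the average over $x$ instead, using a reference law $\zeta$ of our choice.

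\section{The Euclidean case}\label{sec:euclid}

For a finite signed measure $\sigma$ with total mass zero and finite first moment we write $\mathcal E(\sigma):=-\iint\rho\,d\sigma\,d\sigma$. Since $\E\nu_Z=\nu$, the second inequality of Lemma \ref{lem:compl} reads
\begin{equation}\label{eq:energy}
\Delta(\pi)\ge f(\nu)-\E f(\nu_Z)=\E\,\mathcal E(\nu_Z-\nu)\qquad\text{for $Z$ independent of $X$.}
\end{equation}
We need two lemmas, which are proved in the appendix. The first one bounds $\mathcal E$ from below by a quadratic form of rank $d$, with constants which do not depend on $d$.

\begin{lemma}\label{lem:psi}
Let $\Y=(\R^d,|\cdot|)$. The map $\psi(y):=y\int_0^{1/4}e^{-t|y|^2}t^{-1/2}\,dt$ is bounded and continuous. It satisfies $|\psi(y)-\psi(z)|\ge|y-z|/3$ for $|y|,|z|\le1$, and
\[
\mathcal E(\sigma)\ge\frac12\Big|\int\psi\,d\sigma\Big|^2
\]
for every $\sigma$ as above.
\end{lemma}

The second one is a minoration of Sudakov type. From now on $\zeta$ denotes the law of
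\[
U^{-2/5}G/\sqrt d,
\]
where $U$ is uniform on $(0,1)$ and $G\sim\gamma$ is independent of $U$. Note that $\int|z|^2\,\zeta(dz)=5$. The heavy tail of $\zeta$ serves to detect parts of $\alpha$ which have small mass but are widely spread.

\begin{lemma}\label{lem:quant}
For all $d,K\ge1$ and every law $\alpha$ on $\R^d$ with finite second moment,
\[
M(\alpha,\zeta)\ge c\sqrt{\Lambda(K,d)}\,Q_K(\alpha).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We abbreviate $\Lambda=\Lambda(K,d)$. Choose, measurably in $x$, a coupling of $\pi_x$ and $\zeta$ which is optimal for the cost $|\psi(y)-z|^2$, see \cite[Corollary 5.22]{villani}. This is the construction used in vector quantile regression \cite{ccg}. It yields a triple $(X,Y,Z)$ such that $(X,Y)\sim\pi$ and $Z\sim\zeta$ is independent of $X$. Every coupling of $\psi_\#\pi_x$ and $\zeta$ lifts to a coupling of $\pi_x$ and $\zeta$, so Lemma \ref{lem:quant} gives
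\[
\E\langle\psi(Y),Z\rangle=\int M(\psi_\#\pi_x,\zeta)\,\mu(dx)\ge c\sqrt\Lambda\int Q_K(\psi_\#\pi_x)\,\mu(dx).
\]
On the other hand $Z$ is centred, so \eqref{eq:energy}, Lemma \ref{lem:psi} and the Cauchy--Schwarz inequality show that
\begin{equation}\label{eq:cs}
\Delta(\pi)\ge\frac12\,\E\big|\E[\psi(Y)\mid Z]-\E\psi(Y)\big|^2\ge\frac1{10}\big(\E\langle\psi(Y),Z\rangle\big)^2.
\end{equation}
Hence $\int Q_K(\psi_\#\pi_x)\,\mu(dx)\le C\sqrt{\Delta(\pi)/\Lambda}$.

Let $B$ be the closed unit ball. Given $v\in\R^d$, choose $v^*\in B$ minimising $|\psi(v^*)-v|$. For all $y\in B$ we then have
\[
|y-v^*|\le3|\psi(y)-\psi(v^*)|\le6|\psi(y)-v|.
\]
We apply this to the points of an almost optimal quantiser of $\psi_\#\pi_x$. Carrying out the whole argument for $(Y-y_0)/R$ instead of $Y$, we conclude that
\begin{equation}\label{eq:local}
\inf_{g_1,\dots,g_K}\E\Big[\min_{k\le K}|Y-g_k(X)|\,\mathbf 1_{\{|Y-y_0|\le R\}}\Big]\le C\sqrt{\frac{R\,\Delta(\pi)}{\Lambda}}
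\end{equation}
for all $y_0\in\R^d$ and $R>0$. This contains (ii).

For (i) we take $y_0=\E Y$ and $R=\lambda f(\nu)$ with $\lambda>0$. Jensen's inequality gives $\E|Y-y_0|\le f(\nu)$, so that $\P(|Y-y_0|>R)\le1/\lambda$. Together with \eqref{eq:local} this yields
\[
\bar e_K(\pi)\le C\sqrt{\lambda\big(1-\WC(\pi)\big)/\Lambda}+1/\lambda,
\]
and (i) follows by taking the infimum over $\lambda$.

For (iii) we construct $Z$ with the identity in place of $\psi$. The coupling $(Y,Y')$ from the proof of Lemma \ref{lem:compl} gives
\[
\Delta_2(\pi)\ge f_2(\nu)-\E f_2(\nu_Z)=2\,\E\big|\E[Y\mid Z]-\E Y\big|^2\ge\frac25\Big(\int M(\pi_x,\zeta)\,\mu(dx)\Big)^2,
\]
and we conclude by Lemma \ref{lem:quant}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:high}]
Put $\epsilon_d=1-\WC(\pi^d)$ and $K_d=\lfloor\exp(d\sqrt{\epsilon_d})\rfloor$. Theorem \ref{thm:main}.(ii) with $R=\sqrt d$ and $f(\nu^d)\le\sqrt d$ gives $e_{K_d}(\pi^d)^2\le Cd\sqrt{\epsilon_d}$. This shows that the condition is necessary.

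Sufficiency follows once we show that
\begin{equation}\label{eq:converse}
\Delta(\pi)\le2e_K(\pi)+C\sqrt{\log(K+1)}
\end{equation}
whenever $\nu$ is a product measure on $[0,1]^d$. By Talagrand's inequality \cite[Corollary 4.10]{ledoux}, a convex $1$-Lipschitz function of $Y\sim\nu$ deviates from its median by more than $s$ with probability at most $4e^{-s^2/4}$. If $\alpha$ is supported on $\{y_1,\dots,y_K\}$, we therefore have
\[
\Gamma(\alpha,\nu)\le\E\max_{k\le K}\big(\E|y_k-Y|-|y_k-Y|\big)\le C\sqrt{\log(K+1)}.
\]
As $\Gamma(\cdot,\nu)$ is $2$-Lipschitz with respect to $\W$, it follows that $\Gamma(\pi_x,\nu)\le2Q_K(\pi_x)+C\sqrt{\log(K+1)}$. Integration gives \eqref{eq:converse}.
\end{proof}

\section{Optimality of the Euclidean bounds}\label{sec:examples}

Subtracting a function of $y$ from the cost changes the cost of all couplings by the same amount. For compactly supported $\alpha$ and continuous $\varphi$ we thus have
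\begin{equation}\label{eq:osc}
\Gamma(\alpha,\nu)\le\int\operatorname*{osc}_{y\in\operatorname{supp}\alpha}\big(\rho(y,z)-\varphi(y)\big)\,\nu(dz),
\end{equation}
where osc is the difference of supremum and infimum. The same holds for the cost $\rho^2$.

We also use the following fact. Let $b=\lceil\log_2(K+1)\rceil$ and let $\alpha$ be uniform on a unit sphere $S$ of a $b$-dimensional affine subspace of $\R^d$. Then
\begin{equation}\label{eq:caps}
\text{any $K$ open balls of radius $1/32$ cover $\alpha$-mass at most $1/2$.}
\end{equation}
This is clear for $b=1$. For $b\ge2$ take a maximal subset of $S$ with mutual distances at least $1/8$. Its projection onto a hyperplane of the subspace is a $1/8$-net of a $(b-1)$-dimensional unit ball, so it has at least $8^{b-1}$ points. By rotation invariance, open balls of radius $1/16$ centred on $S$ have mass at most $8^{1-b}$. The same then holds for arbitrary open balls of radius $1/32$, and $K8^{1-b}\le2^b8^{1-b}\le1/2$.

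\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We start with (ii). If $K<2^d$, put $m=\lfloor d/b\rfloor$ and let $\alpha_1,\dots,\alpha_m$ be uniform on the unit spheres of mutually orthogonal $b$-dimensional linear subspaces. Then $Q:=Q_K(\alpha_1)\ge1/64$ by \eqref{eq:caps}, and $1/m\le2b/d\le C\Lambda(K,d)$. If $K\ge2^d$, put $m=1$ and let $\alpha_1$ be uniform on the unit ball. Comparing volumes gives $Q:=Q_K(\alpha_1)\ge K^{-1/d}/4$, while $\Lambda(K,d)\ge\frac34K^{2/d}$. In both cases
\[
t:=s/Q\le1\qquad\text{and}\qquad 1/(mQ^2)\le C\Lambda(K,d).
\]
Let $\P(X=0)=1-t$ and $\pi_0=\delta_0$, and let $\P(X=j)=t/m$ and $\pi_j=\alpha_j$ for $1\le j\le m$. Then $e_K(\pi)=tQ=s$. The function $y\mapsto|y-z|-|y|$ is constant on $\operatorname{supp}\alpha_j$ if $z=0$ or $z\in\operatorname{supp}\alpha_i$ with $i\neq j$. For the remaining $z$, which have $\nu$-mass $t/m$, its oscillation is at most $2$. Thus \eqref{eq:osc} gives $\Delta(\pi)\le2t^2/m$, and in the same way $\Delta_2(\pi)\le4t^2/m$. This shows (ii).

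For (i) we spread the spheres over a large disc. Write $\R^d=\R^2\times\R^{d-2}$, put $m=\lfloor(d-2)/b\rfloor\ge d/(6b)$, and choose the spherical laws $\alpha_1,\dots,\alpha_m$ in $\R^{d-2}$ as above. Let $t=192s\le1/2$. With probability $1-t$ we set $Y=0$. Otherwise we set $Y=(D,V)$, where $D$ is uniform on the centred disc of radius $1/t$, the index $J$ is uniform on $\{1,\dots,m\}$ and independent of $D$, and $V\sim\alpha_J$ given $(D,J)$. The variable $X$ records which case occurred and, in the second case, the pair $(D,J)$.

As $Y$ is centred, we have $2/3\le\E|Y|\le f(\nu)\le2\E|Y|\le3$. Hence \eqref{eq:caps} gives $\bar e_K(\pi)\ge t\cdot\frac12\cdot\frac1{96}=s$. Now fix $x=(u,j)$. For $z\in\operatorname{supp}\nu$, the function $y\mapsto|y-z|$ is constant on $\operatorname{supp}\pi_x$ unless $z=(u',v')$ with $v'\in\operatorname{supp}\alpha_j$. In that case its oscillation is at most
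\[
\sqrt{|u-u'|^2+4}-|u-u'|\le2/|u-u'|.
\]
Since $\E|u-D|^{-1}\le\E|D|^{-1}=2t$, we obtain $\Gamma(\pi_x,\nu)\le4t^2/m$ from \eqref{eq:osc}. In conclusion $\Delta(\pi)\le4t^3/m$ and $1-\WC(\pi)\le6t^3/m\le C\Lambda(K,d)s^3$.
\end{proof}

\section{General metrics}\label{sec:general}

For a general metric $\mathcal E$ can be negative, and we replace \eqref{eq:energy} by a reduction to pairs of points. Let $\kappa:=\int\pi_x\otimes\pi_x\,\mu(dx)$. Both marginals of $\kappa$ equal $\nu$, and $e_1(\pi)\le\int\rho\,d\kappa$. For $w=(a,b)\in\Y^2$ we set
\[
h_w(z):=\rho(b,z)-\rho(a,z)
\]
and denote by $m_w$ the smallest median of $h_w$ under $\nu$. For a second pair $w'=(a',b')$ we define the symmetric quantity
\[
\eta(w,w'):=|h_w(a')-m_w|+|h_w(b')-m_w|+|h_{w'}(a)-m_{w'}|+|h_{w'}(b)-m_{w'}|.
\]

\begin{lemma}\label{lem:pairs}
Suppose that $S\subseteq\Y^2$ is partitioned into $N$ Borel classes, and that $\eta(w,w')\ge\theta>0$ whenever $w$ and $w'$ belong to the same class. Then $\kappa(S)^2\le8N\Delta(\pi)/\theta$.
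\end{lemma}

\begin{proof}
A coupling of $(\delta_a+\delta_b)/2$ and $\nu$ sends $z$ to $a$ with probability $(1+\chi(z))/2$, where $|\chi|\le1$ and $\int\chi\,d\nu=0$. It saves $\frac12\int\chi h_w\,d\nu$ over the independent coupling. The best choice is $\chi=\operatorname{sign}(h_w-m_w)$, with a suitable constant value on $\{h_w=m_w\}$, so that
\[
\Gamma\Big(\frac{\delta_a+\delta_b}2,\nu\Big)=\frac12\int|h_w-m_w|\,d\nu.
\]
The law $\pi_x$ is the mixture of these two-point laws under $\pi_x\otimes\pi_x$. Concavity of $\Gamma$ yields $\iint|h_w-m_w|\,d\nu\,\kappa(dw)\le2\Delta(\pi)$, and thus $\iint\eta\,d\kappa\,d\kappa\le8\Delta(\pi)$. For the classes $S_1,\dots,S_N$ we conclude that $8\Delta(\pi)\ge\theta\sum_i\kappa(S_i)^2\ge\theta\kappa(S)^2/N$.
\end{proof}

Theorem \ref{thm:norms} rests on two different choices of the classes and is proved in the appendix. Theorem \ref{thm:polish} only needs the simplest choice:

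\begin{proof}[Proof of Theorem \ref{thm:polish}]
Let $\Y$ be compact and $r>0$. Partition $\Y$ into $N_r$ Borel cells of diameter at most $r/4$, and classify the pairs with $\rho(a,b)>r$ by the cells of $a$ and $b$. Within a class we have $h_w(a')\ge r/2$ and $h_w(b')\le-r/2$, so that $\eta\ge r$. Lemma \ref{lem:pairs} gives
\[
e_1(\pi)\le r+\operatorname{diam}(\Y)\,N_r\sqrt{8\Delta(\pi)/r}.
\]
As $\Delta(\pi)\le\operatorname{diam}(\Y)(1-\WC(\pi))$ and $r$ is arbitrary, the first claim follows.

If $\Y$ is not compact, then by completeness it contains an infinite set with mutual distances at least some $r>0$. Fix $n$. Since $\rho$ is bounded, Ramsey's theorem provides $s\ge r$ and $2n^2$ points whose mutual distances all lie in $[s,(1+1/n)s]$. Split them into $n$ groups of size $2n$, let $Y$ be uniform on all the points and let $X$ be its group. For the resulting law $\pi^n$ we have $\W(\pi^n_x,\nu)\ge(1-1/n)s$ and $f(\nu)\le(1+1/n)s$, so that $\WC(\pi^n)\ge(n-1)/(n+1)$. An open ball of radius $s/2$ contains at most one of the points, whence $e_n(\pi^n)\ge s/4\ge r/4$.
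\end{proof}

\section{Outlook}\label{sec:outlook}

We do not claim that Theorem \ref{thm:main}.(i) is sharp for $d\le2$ or $K\ge2^{d-2}$, and we have treated only the Wasserstein exponents $p=1$ and $p=2$. For $p>2$ the analogue of $\mathcal E$ is no longer non-negative, so the dependence on the dimension seems to require another argument. We have also not determined how the constant in Theorem \ref{thm:norms} depends on $d$. Grouping $2n$ points at mutual distance one into pairs gives a law with $e_1=1/2$ and $\Delta\le1/n$. Any lower bound for this constant thus bounds the size of equilateral sets in $\ell_q^d$.

\appendix
\section{Remaining proofs}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
Put $\psi_t(y)=e^{-t|y|^2}y$. Then $\psi$ is the average of $\psi_t$ under the probability measure $t^{-1/2}\,dt$ on $(0,1/4)$. It is continuous, and a change of variables shows that $|\psi|\le\int_0^\infty e^{-t}t^{-1/2}\,dt$. For $|y|\le1$ and $t\le1/4$ the Jacobian $e^{-t|y|^2}(I-2tyy^{\top})$ of $\psi_t$ is symmetric with eigenvalues at least $e^{-1/4}/2>1/3$. Hence $\langle\psi(y)-\psi(z),y-z\rangle\ge|y-z|^2/3$ on the unit ball, which gives the first inequality.

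For the second one we use, as in \cite{schoenberg}, the representation
\[
|y|=c_0\int_0^\infty\big(1-e^{-t|y|^2}\big)t^{-3/2}\,dt,\qquad c_0=\Big(2\int_0^\infty e^{-t}t^{-1/2}\,dt\Big)^{-1}>\frac14.
\]
Expanding $e^{2t\langle y,z\rangle}$ into its power series yields
\[
\iint e^{-t|y-z|^2}\sigma(dy)\,\sigma(dz)=\sum_{k\ge0}\frac{(2t)^k}{k!}\Big|\int e^{-t|y|^2}y^{\otimes k}\,\sigma(dy)\Big|^2\ge2t\Big|\int\psi_t\,d\sigma\Big|^2
\]
for all $t>0$. As $\sigma$ has mass zero, Fubini's theorem and Jensen's inequality give
\begin{align*}
\mathcal E(\sigma)&=c_0\int_0^\infty\iint e^{-t|y-z|^2}\sigma(dy)\,\sigma(dz)\,t^{-3/2}\,dt\\
&\ge2c_0\int_0^{1/4}\Big|\int\psi_t\,d\sigma\Big|^2t^{-1/2}\,dt\ge\frac12\Big|\int\psi\,d\sigma\Big|^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quant}]
The first two steps are versions of Sudakov's minoration with a prescribed law of the index, cf.\ \cite{fernique,liu}. We include direct proofs.

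\emph{Step 1: nearest neighbours.} Let $n\ge2$ and $y_1,\dots,y_n\in\R^d$, not necessarily distinct, and put $r_i=\min_{j\neq i}|y_i-y_j|$. We claim that
\begin{equation}\label{eq:nn}
M\Big(\frac1n\sum_{i=1}^n\delta_{y_i},\gamma\Big)\ge c\sqrt{\log n}\;\frac1n\sum_{i=1}^nr_i.
\end{equation}
By Kantorovich duality the left-hand side is the infimum over $h\in\R^n$ of
\[
\frac1n\sum_ih_i+\E\max_i\big(\langle y_i,G\rangle-h_i\big).
\]
The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{adler} states that if two Gaussian vectors have the same mean vector and all increments of the first have at least the variance of those of the second, then the first has at least the expected maximum of the second. Let $\xi_1,\dots,\xi_n$ be independent standard normal variables. As $|y_i-y_j|^2\ge(r_i^2+r_j^2)/2$ for $i\ne j$, we obtain
\[
\E\max_i\big(\langle y_i,G\rangle-h_i\big)\ge\E\max_i\big(r_i\xi_i/\sqrt2-h_i\big)\ge\E\big[r_I\xi_I/\sqrt2-h_I\big],
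\]
where $I$ is the index of the largest $\xi_i$. This index is uniformly distributed and independent of $\xi_I$, and $\E\xi_I\ge c\sqrt{\log n}$. This shows \eqref{eq:nn}.

\emph{Step 2: separated sets.} Let $\beta$ be uniform on $k+1\ge2$ points with mutual distances at least $r>0$. We claim that
\begin{equation}\label{eq:sep}
M(\beta,\gamma)\ge c\,r\sqrt{d\,\Lambda(k,d)}.
\end{equation}
If $k+1\le12^d$, then $d\,\Lambda(k,d)\le C\log(k+1)$ and \eqref{eq:nn} applies. Otherwise $\lambda:=(k+1)^{1/d}/12>1$. Comparing volumes, a ball of radius $\lambda r$ contains at most $(2\lambda+1)^d\le(k+1)4^{-d}$ of the points. Let $V_1,\dots,V_n$ be independent with law $\beta$, where $n=2^d$. Then $\min_{j\ge2}|V_1-V_j|>\lambda r$ with probability at least $1-2^{-d}\ge1/2$. The empirical measure of the $V_i$ has mean $\beta$, so concavity of $M$ and \eqref{eq:nn} give $M(\beta,\gamma)\ge c\sqrt d\,\lambda r$. This implies \eqref{eq:sep}.

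\emph{Step 3: parts of a measure.} If $\beta$ is a law with $u\beta\le\alpha$ for some $u\in(0,1]$, then
\begin{equation}\label{eq:part}
M(\alpha,\zeta)\ge u^{3/5}M(\beta,\gamma)/\sqrt d.
\end{equation}
Indeed, given $U$, let $(V,G)$ be an optimal coupling of $\beta$ and $\gamma$ if $U\le u$, and the independent coupling of $(\alpha-u\beta)/(1-u)$ and $\gamma$ otherwise. Then $V\sim\alpha$, the vector $G$ is independent of $U$, and $\E\langle V,U^{-2/5}G\rangle=\frac53u^{3/5}M(\beta,\gamma)$.

\emph{Step 4: the case $d\ge3$.} Let $n=K+1$ and take $y_1,\dots,y_n$ as in Step 1, ordered such that $r_1\ge\dots\ge r_n$. Write $\alpha_n$ for their empirical measure. For $k\le K$ the points $y_1,\dots,y_{k+1}$ have mutual distances at least $r_k$, so \eqref{eq:sep} and \eqref{eq:part} give
\[
r_k\sqrt{\Lambda(k,d)}\le C\Big(\frac n{k+1}\Big)^{3/5}M(\alpha_n,\zeta).
\]
For $2\le j\le n$ the ratio $(n^a-1)/(j^a-1)$ is non-decreasing in $a>0$, because $\partial_a\log(e^{aL}-1)=L/(1-e^{-aL})$ increases with $L$. As $2/d\le2/3$, it follows that
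\[
\frac{\Lambda(K,d)}{\Lambda(k,d)}\le\frac{n^{2/3}-1}{(k+1)^{2/3}-1}\le3\Big(\frac n{k+1}\Big)^{2/3}.
\]
Using $r_n\le r_K$ and $\frac35+\frac13=\frac{14}{15}<1$, we conclude that
\[
\sqrt{\Lambda(K,d)}\;\frac1n\sum_{i=1}^nr_i\le C\,M(\alpha_n,\zeta)\,\frac1n\sum_{j=2}^n\Big(\frac nj\Big)^{14/15}\le C\,M(\alpha_n,\zeta).
\]
We now take the points to be independent samples $V_1,\dots,V_n$ from $\alpha$. By concavity and exchangeability,
\[
M(\alpha,\zeta)\ge\E M(\alpha_n,\zeta)\ge c\sqrt{\Lambda(K,d)}\;\E\min_{2\le j\le n}|V_1-V_j|.
\]
Conditioning on the $K$ points $V_2,\dots,V_n$ shows that the last expectation is at least $Q_K(\alpha)$.

\emph{Step 5: the case $d\le2$.} Let $V\sim\alpha$ and let $a_i$ be a median of its $i$-th coordinate $V^i$. Suppose that $s>0$ and $u:=\P(V^i>a_i+s)>0$. Let $\beta$ be the average of the laws of $V$ given $V^i>a_i+s$ and given $V^i\le a_i$. As $u\le1/2\le\P(V^i\le a_i)$, we have $2u\beta\le\alpha$. Moreover $\beta$ is a mixture of uniform laws on pairs of points at distance at least $s$, so $M(\beta,\gamma)\ge cs$ by \eqref{eq:nn}. Now \eqref{eq:part} gives $u\le(CM(\alpha,\zeta)/s)^{5/3}$. The lower tails are treated in the same way, and integration yields
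\[
\big(\E|V-a|^{3/2}\big)^{2/3}\le C\,M(\alpha,\zeta).
\]
Pierce's lemma (\cite[Corollary 6.7]{graf}, after rescaling) states that
\[
Q_K(\alpha)\le C_d\,K^{-1/d}\big(\E|V-a|^{3/2}\big)^{2/3},
\]
where $C_d$ depends only on $d$. Since $d\le2$ and $\sqrt{\Lambda(K,d)}\le2K^{1/d}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norms}]
In this proof constants may depend on the normed space and on the exponents, and $\nu$ is supported in the unit ball. As $e_1\le1$, any exponent larger than an admissible one is admissible.

\emph{Step 1: the exponent $2$.} Every norm in dimension $d\le2$, as well as $\|\cdot\|_q$ for $q\le2$, has the form $\|y\|=\int|\langle y,v\rangle|\,\tau(dv)$ for a finite measure $\tau$ on the Euclidean unit sphere, see \cite{bolker}. Suppose that the unit ball is contained in $\{|y|\le L\}$, and let $\sigma$ be a signed measure of mass zero on it. Writing $F_v(t)=\sigma(\{y:\langle y,v\rangle\le t\})$, the Cauchy--Schwarz inequality gives
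\[
\mathcal E(\sigma)=2\iint_{-L}^LF_v(t)^2\,dt\,\tau(dv)\ge\frac1L\int\Big\langle\int y\,\sigma(dy),v\Big\rangle^2\tau(dv)\ge c\,\Big|\int y\,\sigma(dy)\Big|^2.
\]
Thus \eqref{eq:cs} holds with the identity in place of $\psi$ and with different constants. By Lemma \ref{lem:quant} and equivalence of norms, $2$ is admissible.

\emph{Step 2: reduction to a single scale.} Let $S_r=\{(a,b):\|a\|,\|b\|\le1,\ r<\|b-a\|\le2r\}$, which is empty for $r\ge2$. Suppose that for some $s>2$ and all $\pi$,
\begin{equation}\label{eq:scale}
\kappa(S_r)^2\le C\Delta(\pi)\,r^{-s},\qquad0<r<2.
\end{equation}
If $e:=e_1(\pi)>0$ and $r_j=2^{j-1}e$, then
\[
e\le\int\rho\,d\kappa\le\frac e2+\sum_{j\ge0}2r_j\,\kappa(S_{r_j})\le\frac e2+C\sqrt{\Delta(\pi)}\,e^{1-s/2},
\]
so that $s$ is admissible. In the next two steps we verify \eqref{eq:scale} by means of Lemma \ref{lem:pairs}. In both we first split $S_r$ according to whether $m_w\ge0$ or $m_w<0$.

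\emph{Step 3: the exponent $d\ge3$ for any norm.} We classify $w=(a,b)\in S_r$ further by a vector $u$ with $\|b-a-u\|\le r/10$, taken from an $r/10$-net of $\{r<\|u\|\le2r\}$ of bounded size. We then classify by the position of $a$ in the quotient space $\R^d/\R u$, using cells of diameter at most $r/10$. This produces at most $Cr^{1-d}$ classes.

If $w$ and $w'$ are in the same class, then $\|a'-a-\lambda u\|\le r/10$ for some $\lambda\in\R$. Exchanging $w$ and $w'$ if necessary, we may assume that $\lambda\ge0$. Then $\|b'-b-\lambda u\|\le3r/10$ and $\|b'-a-(\lambda+1)u\|\le2r/10$, so that
\[
h_w(b')\le-\|u\|+\frac{5r}{10}\le-\frac r2,\qquad h_{w'}(a)\ge\|u\|-\frac{3r}{10}\ge\frac r2.
\]
As $m_w$ and $m_{w'}$ are both non-negative or both negative, we obtain $\eta(w,w')\ge r/2$. This gives \eqref{eq:scale} with $s=d$.

\emph{Step 4: the exponent $q\in(2,\infty)$ for $\|\cdot\|_q$.} We now classify $w\in S_r$ further by a closed orthant containing $b-a$ and by an index $i$ with $|b_i-a_i|\ge r/d$. The number of classes is bounded. For $w,w'$ in the same class put $\eta=\eta(w,w')$ and
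\[
A=\|a-a'\|_q,\quad B=\|b-b'\|_q,\quad P=\|b-a'\|_q,\quad P'=\|a-b'\|_q.
\]
In terms of oriented integrals we have
\[
P^q+(P')^q-A^q-B^q=q(q-1)\sum_{j=1}^d\int_{a_j}^{b_j}\int_{a'_j}^{b'_j}|t-t'|^{q-2}\,dt'\,dt\ge cr^q.
\]
Indeed all summands are non-negative by the choice of the orthant. In the $i$-th one both intervals have length at least $r/d$, and $|t-t'|\ge r/(4d)$ on at least half of the rectangle.

On the other hand,
\[
h_w(a')=P-A,\quad h_w(b')=B-P',\quad h_{w'}(a)=P'-A,\quad h_{w'}(b)=B-P.
\]
The first two identities give $P+P'\le A+B+\eta$. If both medians are non-negative, then $\max\{P,P'\}\le B+\eta$. If both are negative, then $\max\{P,P'\}\le A+\eta$. In either case $(P,P')$ is weakly majorised by $(A+\eta,B+\eta)$. As $t\mapsto t^q$ is convex and increasing on $[0,\infty)$, and $A,B\le2$, $\eta\le16$, we conclude that
\[
P^q+(P')^q\le(A+\eta)^q+(B+\eta)^q\le A^q+B^q+C\eta.
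\]
Hence $\eta\ge cr^q$, which gives \eqref{eq:scale} with $s=q$. Steps 1--4 prove all admissibility claims.

\emph{Step 5: necessity.} Let $v$ be a unit vector, and let $\pi_x=(\delta_v+\delta_{-v})/2$ with probability $t$ and $\pi_x=\delta_0$ otherwise. Then $e_1(\pi)=t$, and $\Delta(\pi)\le2t^2$ by \eqref{eq:osc}. Letting $t\to0$ excludes all exponents below $2$.

Lastly let $d\ge3$, $q>2$ and $1<s<\min\{q,d\}$. Take $X$ uniform on $[0,1/(2d)]^{d-1}$ and $Y=(X,\pm t)$ with an independent fair sign, where $0<t\le1/2$. Then $e_1(\pi)=t$. For $z=(x',\pm t)$ with $\ell:=\|x-x'\|_q>0$, the oscillation of $y\mapsto\|y-z\|_q$ on $\operatorname{supp}\pi_x$ equals
\[
\|(\ell,2t)\|_q-\ell\le\|(\ell,2t)\|_s-\ell\le(2t)^s\ell^{1-s}.
\]
Since $s-1<d-1$, the integral of $\ell^{1-s}$ over $x'$ is bounded uniformly in $x$. Thus \eqref{eq:osc} gives $\Delta(\pi)\le Ct^s$, and no exponent below $s$ is admissible. Letting $s$ increase to $\min\{q,d\}$ completes the proof.
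\end{proof}

\end{document}
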